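\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newcommand{\R}{\mathbb{R}}

\title{\bf One Reduction for Ten Decision Problems in\\ Continuous Time Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi, Majumdar, and Tedrake gave a list of ten strongly NP-hard questions about low degree polynomial and trigonometric differential equations, with the dimension part of the input. The questions concern stability, attractivity, boundedness, invariance, quadratic Lyapunov functions, collision avoidance, and stabilization. We derive all ten results from one elementary lemma. To a graph and an integer $k$ we associate a cubic vector field. If no independent set has more than $k$ vertices, the norm of every trajectory decreases to zero. Otherwise, there are trajectories that start arbitrarily near the origin and run to infinity along the indicator vector of an independent set. The argument also lowers the degree from four to three in their results on Lyapunov stability and collision avoidance, and it repairs their reduction for invariance of a quartic set under linear dynamics.
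\end{abstract}

\section{Introduction}

Many questions about a model in robotics, ecology, or chemistry concern all solutions of a differential equation at once. One would like to know whether small disturbances die out, whether the state stays bounded, or whether an obstacle is avoided. Ahmadi, Majumdar, and Tedrake~\cite{AMT} studied ten such questions, nine for polynomial vector fields and one for trigonometric vector fields, and concluded that each is strongly NP-hard at a degree no larger than four. The purpose of this paper is to give a shorter proof that treats the ten problems together.

The proof in~\cite{AMT} has three separate starting points. The two invariance problems rely on the hardness of testing nonnegativity of quartic forms. The other seven polynomial problems rely on the internal structure of an earlier reduction of Ahmadi~\cite{A12}, which passes from ONE-IN-THREE 3SAT to positivity of quartic forms and then to asymptotic stability of their gradient flows; this is also the route taken in~\cite{AP}. For the trigonometric problem, that chain of reductions is rebuilt with sines in place of variables.

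Later work has strengthened individual results. Korda~\cite{Korda} showed that Lyapunov stability is undecidable for some fixed degree and dimension, and Shevchenko, Liu, and Liu~\cite{SLL} showed that global asymptotic stability of homogeneous polynomial vector fields is undecidable. Bhattacharjee~\cite{Bh} combined the encoding of~\cite{A12} with LaSalle's principle to prove hardness of asymptotic stability in degree two. In that reduction the norm is nonincreasing on every instance, so it does not address Lyapunov stability, boundedness, or invariance of a ball.

Much of the work in~\cite{AMT} is needed because a satisfying assignment produces only a line of \emph{equilibria}. Such a line destroys attractivity, but not Lyapunov stability or boundedness. The vector field must therefore be perturbed, by quartic terms for local questions and by linear terms for boundedness, and each perturbation needs its own estimate. In our reduction, a combinatorial witness is a $0/1$ vector $v$ with $f(v)=v$ instead of $f(v)=0$. It gives an escaping trajectory in closed form. When there is no witness, the Euclidean norm decreases. These two behaviors are so far apart that the ten results can be read off from them. We need no homogenization, no perturbation estimates, and no converse argument from stability to positivity. The only hardness result we quote is that of INDEPENDENT SET.

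The ingredients are known. Lemma~\ref{lem:MS} and the weight shifting in its proof are due to Motzkin and Straus~\cite{MS}; its formulation in terms of copositive matrices appears in de Klerk and Pasechnik~\cite{dKP}. Our quartic form, including its half-integer threshold, is a multiple of the one used by Ahmadi and Zhang~\cite{AZ} to study local minimizers. Related hardness results for evolutionary stability and replicator dynamics are in~\cite{EL,Av}. From~\cite{AMT} we keep the use of gradient fields, of the squared norm, and of rays through $0/1$ points, as well as the sine substitution, the obstacle, and the input matrix. Our contribution is the observation that the gradient flow of this one form exhibits the two extreme behaviors above, and so can replace all three starting points.

Section~\ref{sec:prelim} constructs the vector field. Section~\ref{sec:trig} treats local asymptotic stability of trigonometric vector fields of degree four. Section~\ref{sec:poly} treats the following properties of polynomial vector fields of degree $d$:
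\begin{itemize}
\item invariance of the unit ball, attraction of the unit ball to the origin, local attractivity, boundedness of trajectories, existence of a quadratic Lyapunov function, and existence of a stabilizing controller in any class containing the zero control ($d=3$);
\item Lyapunov stability and local collision avoidance ($d=4$ as in~\cite{AMT}, and also $d=3$);
\item invariance of a sublevel set of a quartic form ($d=1$).
\end{itemize}
The reduction given for the last item in the arXiv version of~\cite{AMT} is not valid, although the statement is true; see Remark~\ref{rem:b}.

In each problem the input is a list of rational coefficients, and the dimension is not fixed. \emph{Strong} NP-hardness means that hardness persists when all numbers in the input are polynomially bounded, which excludes pseudo-polynomial time algorithms unless P=NP~\cite{GJ}. As in~\cite{AMT}, the dynamical property will hold exactly when the combinatorial instance has a negative answer. In the language of many-one reductions, the properties are thus coNP-hard.

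\section{A few preliminaries on graphs and forms}\label{sec:prelim}

Let $G$ be a simple graph on the vertices $1,\ldots,n$. A set of vertices is \emph{independent} if it contains no edge, and $\alpha(G)$ denotes the largest size of such a set. Given $G$ and an integer $k$ with $1\le k<n$, it is NP-complete to decide whether $\alpha(G)>k$; this is the INDEPENDENT SET problem~\cite{GJ}. Define a symmetric matrix $M$ by setting $M_{ij}=1$ if $i=j$ or $ij$ is an edge, and $M_{ij}=0$ otherwise. Throughout, $\|\cdot\|$ is the Euclidean norm, and a \emph{form} is a homogeneous polynomial.

\begin{lemma}[Motzkin and Straus~\cite{MS}]\label{lem:MS}
If $\alpha(G)\le k$, then $(\sum_i y_i)^2\le k\,y^TMy$ for every $y\in\R^n$ with nonnegative entries.
\end{lemma}

\begin{proof}
Suppose the support of $y$ contains an edge $ij$, labeled so that $(My)_i\le (My)_j$. Replace $y$ by $y+y_j(e_i-e_j)$, where $e_i,e_j$ are coordinate vectors. This preserves nonnegativity and the sum of the entries, and it shrinks the support. Since $(e_i-e_j)^TM(e_i-e_j)=0$, it changes $y^TMy$ by $2y_j\big((My)_i-(My)_j\big)\le0$. Repeating this step, we may assume that the support is independent. Then $y^TMy=\sum_i y_i^2$ has at most $k$ nonzero terms, and the claim is the Cauchy--Schwarz inequality.
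\end{proof}

To the instance $(G,k)$ we associate a homogeneous cubic vector field $f$ and a quartic form $p$:
\begin{equation}\label{eq:f}
f_i(x)=x_i\Big(2\|x\|^2-(2k+1)\sum_{j=1}^n M_{ij}x_j^2\Big),\qquad p(x)=x^Tf(x).
\end{equation}
The coefficient of $x_ix_j^2$ in $f_i$ is either $2$ or $1-2k$. Hence $f$, $p$, and all the systems built from them below can be written down in polynomial time, with integer coefficients of magnitude $O(n)$. To prove that a property is strongly NP-hard to decide, it therefore suffices to show that it holds for such a system if and only if $\alpha(G)\le k$.

\begin{lemma}\label{lem:main}
If $\alpha(G)\le k$, then $p(x)\le-\|x\|^4/k$ for all $x\in\R^n$. If $\alpha(G)>k$, then $f(v)=v$ for some nonzero $v\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
In the first case, Lemma~\ref{lem:MS} with $y_i=x_i^2$ gives
\[
p(x)=2\|x\|^4-(2k+1)\,y^TMy\le\Big(2-\frac{2k+1}{k}\Big)\|x\|^4=-\frac{\|x\|^4}{k}.
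\]
In the second case, let $v$ be the indicator vector of an independent set of size $k+1$. If $v_i=0$, then $f_i(v)=0$. If $v_i=1$, then $\sum_jM_{ij}v_j^2=1$, and so $f_i(v)=2(k+1)-(2k+1)=1$.
\end{proof}

\section{Complexity of local asymptotic stability for trigonometric vector fields}\label{sec:trig}

A trigonometric vector field of degree four is one whose components are polynomials in the sines and cosines of the state variables, the largest degree being four.

\begin{mydef}\label{def:stab}
An equilibrium at the origin is \emph{Lyapunov stable} if for each $\epsilon>0$ there is a $\delta>0$ such that every trajectory with $\|x(0)\|<\delta$ satisfies $\|x(t)\|<\epsilon$ for all $t\ge0$. It is \emph{locally attractive} if every trajectory starting in some neighborhood of the origin converges to the origin. It is \emph{locally asymptotically stable} if it has both properties.
\end{mydef}

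\begin{theorem}[{\cite[Theorem 3.1]{AMT}}]\label{thm:trig}
Local asymptotic stability of the origin is strongly NP-hard to decide for trigonometric vector fields of degree four.
\end{theorem}

We use Lyapunov's theorem~\cite[Theorem 4.1]{Khalil}: an equilibrium at the origin of a locally Lipschitz vector field is locally asymptotically stable if, on some neighborhood of the origin, there is a $C^1$ function $U$ with $U(0)=0$ such that $U>0$ and $\dot U<0$ at all other points.

\begin{proof}[Proof of Theorem~\ref{thm:trig}]
Write $\sin z=(\sin z_1,\ldots,\sin z_n)^T$, and consider the system of degree four
\[
\dot z_i=\cos(z_i)\,f_i(\sin z),\qquad i=1,\ldots,n.
\]
On the cube $(-\pi/2,\pi/2)^n$, the function $U(z)=-\sum_i\log\cos z_i$ vanishes at the origin and is positive elsewhere. Its derivative along trajectories is $\dot U=\sum_i\tan(z_i)\dot z_i=p(\sin z)$. If $\alpha(G)\le k$, this is negative for $z\ne0$ by Lemma~\ref{lem:main}, so the origin is locally asymptotically stable.

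If $\alpha(G)>k$, take $v$ from Lemma~\ref{lem:main}. Because its entries are $0$ or $1$, we have $\sin(\theta v)=(\sin\theta)v$, and $z(t)=\theta(t)v$ is a trajectory whenever $\dot\theta=\cos\theta\sin^3\theta$. For every $\theta(0)\in(0,\pi/2)$, however small, $\theta(t)$ increases to $\pi/2$. Hence the origin is not Lyapunov stable.
\end{proof}

\section{Complexity of nine qualitative properties of polynomial vector fields}\label{sec:poly}

We now come to the main theorem of~\cite{AMT}, with its original lettering and with $d=3$ added in parts (e) and (h). Let $B_r$ be the closed ball of radius $r$ about the origin. Trajectories are taken on their maximal forward interval of existence. In particular, one that escapes to infinity in finite time is unbounded and does not converge.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{AMT}}]\label{thm:poly}
Each of the following properties is strongly NP-hard to decide for polynomial vector fields of each indicated degree $d$.
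\begin{itemize}
\item[(a)] $d=3$, \emph{invariance of a ball}: trajectories that start in $B_1$ remain in $B_1$.
\item[(b)] $d=1$, \emph{invariance of a quartic set}: trajectories that start in $\mathcal S=\{x\mid p(x)\le1\}$ remain in $\mathcal S$, where $p$ is a given quartic form.
\item[(c)] $d=3$, \emph{inclusion of a ball in the region of attraction}: trajectories that start in $B_1$ converge to the origin.
\item[(d)] $d=3$, \emph{local attractivity} of the origin.
\item[(e)] $d=3$ or $4$, \emph{Lyapunov stability} of the origin.
\item[(f)] $d=3$, \emph{boundedness} of every trajectory.
\item[(g)] $d=3$, \emph{existence of a local quadratic Lyapunov function}: there are $P\succ0$ and $\delta>0$ such that $V(x)=x^TPx$ satisfies $\dot V<0$ on $B_\delta\setminus\{0\}$.
\item[(h)] $d=3$ or $4$, \emph{local collision avoidance}: for some $\delta>0$, no trajectory that starts in $B_\delta$ meets a given polytope $\mathcal S$.
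\item[(i)] $d=3$, \emph{existence of a stabilizing controller}: given $f$ and $g\neq0$ of degree three, some control law $u$ makes the origin of $\dot x=f(x)+g(x)u(x)$ locally asymptotically stable. Here $u$ ranges over any prescribed class that contains $u=0$, such as smooth laws or polynomial laws with a fixed degree bound.
\end{itemize}
\end{theorem}

\begin{proof}
Let $f$ and $p$ be as in~\eqref{eq:f}. For (b), we use the form $p$ and the linear system $\dot x=x$. For all other parts we use the vector field $f$, together with the following data from~\cite{AMT} in (h) and (i), respectively:
\[
\mathcal S=\Big\{x \;\Big|\; x\ge0,\ 1\le\sum_ix_i\le2\Big\},\qquad g(x)=x_1x_2(x_2-x_1)\,\mathbf 1\mathbf 1^T.
\]
Here $\mathbf 1=(1,\ldots,1)^T$. We show that all nine properties hold if $\alpha(G)\le k$, and that all nine fail if $\alpha(G)>k$.

\medskip\noindent\textbf{The case $\alpha(G)\le k$.} By Lemma~\ref{lem:main}, along $\dot x=f(x)$ the function $V(x)=\|x\|^2$ satisfies
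\[
\dot V=2p(x)\le-2V^2/k .
\]
This is (g). The norm of a trajectory never increases, so trajectories exist for all $t\ge0$, and (a), (e), and (f) hold. So does (h), since a small ball about the origin misses the polytope. Moreover $V\to0$, because a positive limit would keep $\dot V$ below a negative constant forever. This gives (c) and (d), and also (i) with $u=0$. Finally, $p\le0$ everywhere, so the set in (b) is $\R^n$, which is invariant.

\medskip\noindent\textbf{The case $\alpha(G)>k$.} Take $v$ from Lemma~\ref{lem:main}. Since $f(sv)=s^3v$ for all $s\in\R$, the system $\dot x=f(x)$ has, for every $\epsilon>0$, the trajectory
\begin{equation}\label{eq:ray}
x(t)=\frac{\epsilon}{\sqrt{1-2\epsilon^2t}}\;v,\qquad 0\le t<\frac1{2\epsilon^2}.
\end{equation}
It starts at $\epsilon v$ and runs to infinity within the nonnegative orthant, crossing the polytope if $\epsilon$ is small. Thus (a), (c), (d), (e), (f), and (h) fail. The matrix $g$ vanishes at all multiples of $0/1$ vectors, so~\eqref{eq:ray} is a trajectory under every control law, and (i) fails. For any $P\succ0$, the derivative of $x^TPx$ along $f$ at the point $\epsilon v$ is $2\epsilon^4v^TPv>0$, so (g) fails. Finally, along the trajectory $\epsilon e^tv$ of $\dot x=x$, the form $p$ takes the value $\epsilon^4e^{4t}\|v\|^2$. For small $\epsilon$ this starts below $1$ and later exceeds $1$, so (b) fails.

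\medskip\noindent\textbf{Degree exactly four in (e) and (h).} Append the decoupled equation $\dot x_{n+1}=-x_{n+1}+x_{n+1}^4$, and define the polytope by the same formula in $\R^{n+1}$. If $|x_{n+1}(0)|<1$, then $|x_{n+1}|$ never increases. In the first case, small balls therefore remain invariant, and (e) and (h) hold. In the second case, \eqref{eq:ray} remains a trajectory with $x_{n+1}=0$, and both fail.
\end{proof}

\begin{remark}
The same two cases prove strong NP-hardness of local and global asymptotic stability for homogeneous cubic vector fields, which is the theorem of~\cite{A12}. They do the same for existence of all solutions for all $t\ge0$. Also, $f=\frac14\nabla p$, and the trigonometric field is the gradient of $\frac14p(\sin z)$. So the uncontrolled dynamics in the proofs of both theorems are all gradient systems, and hardness holds within that class.
\end{remark}

\begin{remark}\label{rem:b}
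For part (b), the arXiv version of~\cite{AMT} asserts that $\{p\le1\}$ is invariant under $\dot x=-x$ exactly when $p$ is nonnegative. That set is in fact invariant for every quartic form, since $p(x)\le1$ implies $p(e^{-t}x)=e^{-4t}p(x)\le1$. This is why we use $\dot x=x$.
\end{remark}

\begin{remark}
Although Theorem~\ref{thm:poly} does not require it, part (b) remains hard for compact sets. Following an encoding of Ling, Nie, Qi, and Ye~\cite{LNQY}, define for $x,w\in\R^n$
\[
b(x,w)=(k-1)\|x\|^2\|w\|^2-k\sum_{i,j}(1-M_{ij})x_iw_ix_jw_j,
\]
and let $q=\|x\|^4+\|w\|^4+b$. With $y_i=|x_iw_i|$, we have $\sum_iy_i\le\|x\|\|w\|$, and hence
\[
b(x,w)\ge k\,y^TMy-\Big(\sum_iy_i\Big)^2\ge-\|x\|^2\|w\|^2.
\]
So $q$ is positive definite and $\{q\le1\}$ is compact. Take the dynamics $\dot x=0$, $\dot w=-w$. If $\alpha(G)\le k$, then $b\ge0$ by Lemma~\ref{lem:MS}, so $\dot q=-4\|w\|^4-2b\le0$ and the set is invariant. Otherwise, the indicator vector $v$ of an independent set of size $k+1$ has $b(v,v)=-(k+1)$, so $q(v,\epsilon v)<q(v,0)$ for small $\epsilon>0$. Scale $(v,\epsilon v)$ so that $q=1$. The trajectory from this point converges to a point where $q>1$, and therefore leaves the set.
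\end{remark}

\section{Conclusions and open problems}

The ten hardness results of~\cite{AMT} follow from one alternative for the vector field~\eqref{eq:f}: either it points strictly inward on every sphere about the origin, or it points radially outward at a $0/1$ vector. Telling these cases apart is the INDEPENDENT SET problem.

The method gives no information on decidability. It also does not extend as it stands to degree two, because for a homogeneous quadratic field the form $x^Tf(x)$ is odd and cannot be negative definite. In view of~\cite{Bh}, it would be interesting to find a single family of nonhomogeneous quadratic fields that handles attractivity, Lyapunov stability, and boundedness by an equally short argument.

\end{document}
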